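# Equilibrium and complementary energy under arbitrary dead loads for a class of strain-limiting materials in finite deformation theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the mixed boundary value problem of geometrically exact, orientation-preserving elasticity in dimension $n\ge2$. The stored energy $V$ is a convex function of the Green strain that becomes infinite at a limiting strain. Two conditions are imposed. The modulus of convexity of $V$ is at least a fixed dimensional multiple of the stress, which makes the limiting strain small. Also $|DV|\le MV^{1+\theta}$ with $\theta<1/n$, which makes the blow-up rapid. Loads, displacements and rotations may be arbitrarily large, and the complementary gap function may have either sign.

If some deformation of finite energy satisfies the boundary condition, then a locally bi-Lipschitz minimizer exists. It is proved that every local minimizer is a weak solution of the equilibrium equations. Away from the clamped boundary, its stress is integrable to a power greater than one. For the traction problem, and for transversal clamping with smooth unlocked data, this integrability holds on the whole body. The stress then attains the complementary energy of the deformed configuration without a gap and solves Gao's algebraic dual equation. Examples show that the class admits buckling and that some restriction on $\theta$ is necessary.

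**Keywords:** finite deformation theory; strain-limiting elasticity; Euler–Lagrange equation; complementary energy; gap function; geometric rigidity.

## 1. Introduction

We study the non-convex parametric variational problem
$$
P(\phi)=\int_\Omega V(\Lambda\phi-\mu)\,dx-\langle f,\phi\rangle\to\min,\qquad \det\nabla\phi>0,\qquad \phi=g\ \text{ on }\Gamma_u. \tag{1}
$$
Here $\Lambda\phi=\frac12(\nabla\phi^T\nabla\phi-I)$ is the Green strain, $\mu$ is a residual strain and $V$ is convex. When the load $f$ consists of a body force $b$ and a traction $t$, the formal Euler–Lagrange equations are
$$
-\operatorname{div}(\nabla\phi\,T)=b\ \text{ in }\Omega,\qquad \nabla\phi\,T\nu=t\ \text{ on }\Gamma_t,\qquad T=DV(\Lambda\phi-\mu). \tag{2}
$$

Gao & Strang (1989) showed that a solution of (2) is a global minimizer when their complementary gap function is non-negative. Gao (1998) considered both signs of this function, introduced a pure complementary energy and derived an algebraic equation for $T$. That theory starts from a critical pair $(\phi,T)$ and does not show that one exists. Without the constraint $\det\nabla\phi>0$, the relaxation of (1) is convex (Le Dret & Raoult 1995; see also Henrion *et al.* 2026). The relaxed body, however, folds through itself and carries no compression.

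With the constraint, the existence of a critical pair is a basic difficulty of elasticity. Minimizers exist for polyconvex energies (Ball 1977). But the variation $\phi+\varepsilon v$ of a minimizer can have infinite energy for every $\varepsilon\ne0$, so (2) does not follow. Whether it holds is one of the open problems of Ball (2002). The spatial and energy–momentum forms of the equations given there need growth conditions that exclude a limiting strain.

Equation (2) has been obtained for small data when clamped and free boundaries do not meet (Ciarlet 1988; Zhang 1991), and with an added second-gradient term (Healey & Krömer 2009). Neff *et al.* (2025) note that weak equilibria with mixed boundary conditions are not known to exist even for a compressible neo-Hookean body.

In strain-limiting materials (Rajagopal 2011), the strain stays small however large the stress becomes. Their existence theory has been developed for the linearized strain, where the problem is convex (Bulíček *et al.* 2014; Beck *et al.* 2017). Small strain does not imply small rotation, and that theory excludes buckling. For the exact strain with locking constraints, minimizers were obtained by Ciarlet & Nečas (1985) and Benešová *et al.* (2018).

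Here we solve (2), with the exact strain and the orientation constraint, for materials whose limiting strain is small and whose energy blows up fast enough. The precise conditions are (A1)–(A3) below. They do not involve the body or the load. We know of no earlier theorem that gives orientation-preserving weak solutions of (2) in three dimensions, under arbitrary loads, for a frame-indifferent first-gradient material with a stress-free state.

The method is to average the minimizer over small balls before varying it. Averaging lowers the strain by a covariance matrix, and the work of a stress on this matrix is the gap function of the fluctuation. In compression this work has the wrong sign. Geometric rigidity bounds it by the variance of the strain, which the convexity of $V$ controls. The averaged map turns out to have no more energy than a *truncation* of the original energy density, up to a small error. Minimality then gives integrability of the stress.

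The rigidity estimate is due to Friesecke, James & Müller (2002). The control of geometric terms by small strain goes back to John (1961, 1972). The covariance identity is the commutator used by Conti, De Lellis & Székelyhidi (2012). We also borrow translations near a Lipschitz boundary (Savaré 1998), averaging with variable radius (Burenkov 1998), and the balance between growth and averaging radius used for $(p,q)$-growth (Esposito *et al.* 2004).

Section 2 states the assumptions and the problems. Section 3 contains the averaging lemmas and the existence of minimizers. The equilibrium equation is proved in Section 4, and the complementary principle in Section 5. Examples are given in Section 6, followed by concluding remarks.

## 2. Primal problem and framework

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain. Let $\Gamma_u\subset\partial\Omega$ be closed, possibly empty, and put $\Gamma_t=\partial\Omega\setminus\Gamma_u$. We write $\mathbb S$ for the symmetric $n\times n$ matrices, use the Frobenius norm, and set
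$$E(F)=\tfrac12(F^TF-I),\qquad \Lambda\phi=E(\nabla\phi).$$

The parameter $\mu:\mathbb R^n\to\mathbb S$ is Lipschitz, with $|\mu|\le\frac18$. The load $f$ is any finite $\mathbb R^n$-valued measure on $\overline\Omega$, and $\langle f,\phi\rangle=\int\phi\cdot df$. Concentrated forces are therefore allowed. If $\Gamma_u=\emptyset$, we require $f(\overline\Omega)=0$.

The following assumptions are in force throughout Sections 2–5.

**(A1)** $V\in C^1(\mathcal D)$, where $\mathcal D\subset\mathbb S$ is an open convex neighbourhood of $0$. Moreover $V\ge V(0)=1$, $DV(p)\neq0$ for $p\ne0$, and $V\to\infty$ at $\partial\mathcal D$. We put $V=+\infty$ outside $\mathcal D$.

**(A2)** For some $\kappa\ge\kappa_n$ and all $p,q\in\mathcal D$,
$$V(p)\ge V(q)+DV(q):(p-q)+\kappa\,|DV(q)|\,|p-q|^2 .$$

**(A3)** For some $M>0$ and $0<\theta<1/n$, we have $|DV|\le MV^{1+\theta}$ on $\mathcal D$.

The constant $\kappa_n\ge8$ depends only on $n$ and is fixed in Lemma 3. The value $V(0)=1$ is a normalization. Taking $p=0$ in (A2) gives
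$$|q|\le1/\kappa\le\tfrac18\qquad\forall q\in\mathcal D. \tag{3}$$

The admissible set is
$$\mathcal U_a=\{\phi\in \operatorname{Lip}(\overline\Omega;\mathbb R^n)\mid \phi=g\text{ on }\Gamma_u,\ \det\nabla\phi>0\text{ a.e.},\ V(\Lambda\phi-\mu)\in L^1(\Omega)\}.$$
We assume that $\mathcal U_a\neq\emptyset$. For $\phi\in\mathcal U_a$ we write
$$F=\nabla\phi,\qquad p=\Lambda\phi-\mu,\qquad e=V(p),\qquad T=DV(p).$$
Since $|\Lambda\phi|\le\frac14$, the singular values of $F$ lie in $[\sqrt{1/2},\sqrt{3/2}]$.

**Problem 1.** Minimize $P$ on $\mathcal U_a$.

**Problem 2.** Find $\phi\in\mathcal U_a$ such that $T\in L^1_{\rm loc}(\Omega\cup\Gamma_t)$ and
$$\int_\Omega \nabla\phi\,T:\nabla v\,dx=\langle f,v\rangle \tag{4}$$
for every Lipschitz $v$ that vanishes near $\Gamma_u$.

Here $L^s_{\rm loc}(\Omega\cup\Gamma_t)$ means $L^s(Z\cap\Omega)$ for every compact $Z\subset\overline\Omega\setminus\Gamma_u$. Thus (4) includes the traction condition.

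**Definition 1.** A map $\phi\in\mathcal U_a$ is a *local minimizer* if $P(\phi)\le P(\psi)$ for all $\psi\in\mathcal U_a$ in some $W^{1,2}$-neighbourhood of $\phi$.

The gap function of Gao and Strang comes from the quadratic term of $\Lambda$:
$$\Lambda(\phi+v)=\Lambda\phi+\operatorname{sym}(\nabla\phi^T\nabla v)+\tfrac12\nabla v^T\nabla v,\qquad G(v,T)=\tfrac12\int_\Omega\nabla v\,T:\nabla v\,dx. \tag{5}$$
No sign condition will be placed on $G$.

## 3. Averaging over balls and existence of minimizers

The first lemma estimates how far a strain of given energy can be moved.

**Lemma 1.** *Suppose that $V(q)\le m$, $|q'-q|\le\varepsilon$ and $4M\varepsilon m^\theta<1$. Then $q'\in\mathcal D$ and*
$$V(q')\le V(q)+4M\varepsilon m^{1+\theta}<2m .$$

*Proof.* Move along the segment from $q$ to $q'$. As long as $V\le2m$, (A3) gives $|DV|\le4Mm^{1+\theta}$, and hence $V\le V(q)+4M\varepsilon m^{1+\theta}<2m$. The level $2m$ is therefore never reached, and by (A1) neither is $\partial\mathcal D$. $\square$

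For a ball $B$, a bar or the symbol $\operatorname{avg}_B$ denotes the mean over $B$. We put
$$\sigma^2=\operatorname{avg}_B|p-\bar p|^2 .$$
The next lemma strengthens Jensen's inequality in two ways: the mean may be displaced, and the energy may be truncated.

**Lemma 2.** *Let $p:B\to\mathcal D$ be measurable, with $e=V(p)$ integrable. Every $q\in\mathbb S$ with $|q-\bar p|\le\kappa\sigma^2$ lies in $\mathcal D$ and satisfies*
$$V(q)\le\operatorname{avg}_B\min\{e,\ M_1\bar e^{\,1+\theta}\}\le \bar e,\qquad M_1=1+(1+\kappa)M. \tag{6}$$

*Proof.* Suppose first that such a $q$ lies in $\mathcal D$. Define
$$\ell(y)=V(q)+DV(q):(p(y)-q)+\kappa|DV(q)|\,|p(y)-q|^2 .$$
By (A2), $\ell\le e$. Since $\operatorname{avg}_B|p-q|^2\ge\sigma^2$,
$$\bar\ell\ge V(q)+|DV(q)|\,(\kappa\sigma^2-|\bar p-q|)\ge V(q).$$
Thus $V(q)\le\bar e$. By (3), (A3) and $\bar e\ge1$, we also have
$$\ell\le V(q)+(1+\kappa)|DV(q)|\le M_1\bar e^{\,1+\theta}.$$
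Averaging the smaller of the two upper bounds for $\ell$ gives (6).

The closed ball $\{|q-\bar p|\le\kappa\sigma^2\}$ meets $\mathcal D$, because $\bar p\in\mathcal D$. The intersection is relatively open. It is also closed, since $V$ is bounded on it. Hence it is the whole ball. $\square$

We use the following rigidity theorem (Friesecke, James & Müller 2002, Theorem 3.1; 2006, Theorem 6). For a bounded Lipschitz domain $D$ and $\psi\in W^{1,2}(D;\mathbb R^n)$, there is $R\in SO(n)$ with
$$\int_D|\nabla\psi-R|^2dx\le C(D)\int_D\operatorname{dist}^2(\nabla\psi,SO(n))\,dx. \tag{7}$$
The constant is invariant under translations and dilations, and is uniform over uniformly bi-Lipschitz equivalent domains.

**Lemma 3.** *There are constants $K$ and $\kappa_n\ge\max\{8,4K\}$ depending only on $n$, and constants $h_1>0$ and $C$ depending also on $\mu$, with the following property. Let $B$ be a ball of radius $h\le h_1$. Let $\phi$ be Lipschitz on $\overline B$, with $\det F>0$ and $p\in\mathcal D$ a.e. Then:*

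(a) $\operatorname{avg}_B|F-\bar F|^2\le2K\sigma^2+Ch^2$;

(b) *there is $q\in\mathbb S$ with $|q-\bar p|\le K\sigma^2$ and $|E(\bar F)-\bar\mu-q|\le Ch^2$;*

(c) *$\det H>0$ whenever $|H-\bar F|\le\frac13$;*

(d) *$|\phi(x)-\phi(y)|\ge\frac14|x-y|$ for antipodal points $x,y\in\partial B$.*

*Proof.* Write $E=\Lambda\phi$, $U=(I+2E)^{1/2}$ and $U_0=(I+2\bar E)^{1/2}$. Both $U$ and $U_0$ have eigenvalues in $[\sqrt{1/2},\sqrt{3/2}]$. Take the inner product of
$$U(U-U_0)+(U-U_0)U_0=2(E-\bar E)$$
with $U-U_0$. This gives $|U-U_0|\le\sqrt2\,|E-\bar E|$. Because $\det F>0$, the matrix $FU^{-1}$ is a rotation, so
$$\operatorname{dist}(FU_0^{-1},SO(n))\le2|E-\bar E|.$$
Apply (7) to $\phi\circ U_0^{-1}$ on the ellipsoid $U_0B$. Since the mean is the best constant approximation in $L^2$, we obtain
$$\operatorname{avg}_B|F-\bar F|^2\le K\operatorname{avg}_B|E-\bar E|^2 \tag{8}$$
with $K=K(n)$. As $E=p+\mu$ and $\mu$ is Lipschitz, (a) follows.

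Next,
$$E(\bar F)-\bar\mu=\bar p-\tfrac12\operatorname{avg}_B(F-\bar F)^T(F-\bar F).$$
By (a), the last term has norm at most $K\sigma^2+Ch^2$. A suitable point $q$ on the segment from $\bar p$ to $E(\bar F)-\bar\mu$ satisfies (b).

Let $\varepsilon_n\le\frac13$ be a small dimensional constant. By (3), $\sigma\le1/\kappa$. We can therefore choose $\kappa_n$, and then $h_1$, so that the right side of (a) is at most $\varepsilon_n^2$. Then $|F-\bar F|\le\frac13$ on a set of positive measure. The least singular value of $F$ is at least $\sqrt{1/2}>\frac23$, which proves (c). It also shows that the least singular value of $\bar F$ exceeds $\frac13$.

Finally, Morrey's inequality and the bound on $F$ give, for antipodal $x,y$,
$$|\phi(x)-\phi(y)-\bar F(x-y)|\le C_n|x-y|\big(\operatorname{avg}_B|F-\bar F|^{n+1}\big)^{\frac1{n+1}}\le C_n'\varepsilon_n^{\frac2{n+1}}|x-y| .$$
Choose $\varepsilon_n$ so that the last coefficient is at most $\frac1{12}$. This proves (d). $\square$

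**Theorem 1 (Existence of minimizers).** *Under (A1)–(A3), if $\mathcal U_a\ne\emptyset$, then Problem 1 has a solution. Every element of $\mathcal U_a$ is locally bi-Lipschitz in $\Omega$.*

*Proof.* The second statement follows from Lemma 3(d).

Let $\phi_j$ be a minimizing sequence. If $\Gamma_u=\emptyset$, translate each $\phi_j$ to have mean zero. The sequence is bounded in $W^{1,\infty}$. Along a subsequence, $\phi_j\to\phi$ uniformly, $\nabla\phi_j\to\nabla\phi$ weakly\*, and $e_j\,dx$ converges weakly\* to a measure $\pi$ on $\overline\Omega$. The boundary condition passes to the limit. Weak continuity of the determinant gives $\det\nabla\phi\ge2^{-n/2}$.

Apply Lemmas 3(b) and 2 to $\phi_j$ on a small ball $B=B(x,h)\Subset\Omega$, and let $j\to\infty$. Since $V$ is lower semicontinuous on $\mathbb S$, we obtain $q_h$ with
$$|E(\bar F)-\bar\mu-q_h|\le Ch^2,\qquad V(q_h)\le\pi(\overline B)/|B| .$$
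For a.e. $x$, letting $h\to0$ gives $q_h\to p(x)$ and $V(p(x))\le (d\pi/dx)(x)$. Hence
$$\int_\Omega V(p)\,dx\le\pi(\overline\Omega)=\lim_j\int_\Omega e_j\,dx.$$
Thus $\phi\in\mathcal U_a$, and $\phi$ is a minimizer. $\square$

## 4. Integrability of the stress and the equilibrium equation

We now construct the averaged deformations. There are a smooth compactly supported vector field $\xi$ and $h_0>0$ such that
$$B(x+h\xi(x),h)\subset\Omega\qquad\forall x\in\overline\Omega,\quad 0<h\le h_0. \tag{9}$$
To see this, call $w_0$ *inward at* $x\in\overline\Omega$ if $y+tw\in\Omega$ for all $y\in\overline\Omega$ near $x$, all $w$ near $w_0$ and all small $t>0$. In a Lipschitz domain these vectors form a non-empty convex cone, and each stays inward at nearby points. A partition of unity gives a smooth inward field. Compactness and multiplication by a large constant give (9).

Fix $\phi\in\mathcal U_a$ and a compact set $Z\subset\Omega\cup\Gamma_t$. Choose $\eta\in C_c^\infty(\mathbb R^n\setminus\Gamma_u)$ with $0\le\eta\le1$ and $\eta=1$ near $Z$. Since $n\theta<1$, there is an integer $N\ge2$ with $N-1\ge Nn\theta$. For small $r>0$, put
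$$h=r\eta^N,\qquad \omega=r\eta^{N-1},\qquad X_z(x)=x+h(x)(\xi(x)+z),$$
$$(\mathcal Au)(x)=\operatorname{avg}_{|z|<1}u(X_z(x)),\qquad \phi_r=\mathcal A\phi .$$
Below, constants $C$ are independent of $x$ and $r$.

We have $|\nabla X_z-I|\le C\omega\le Cr$. So $X_z$ is a diffeomorphism of $\mathbb R^n$, and by (9) it maps $\Omega$ into $\Omega$. A change of variables gives
$$\int_\Omega\mathcal Au\,dx\le(1+Cr)\int_\Omega u\,dx\qquad\forall u\ge0. \tag{10}$$

On $\{\eta=0\}$ we have $\phi_r=\phi$ and $\nabla\phi_r=\nabla\phi$ a.e. In particular $\phi_r=g$ on $\Gamma_u$. Where $\eta(x)>0$, the value $\mathcal Au(x)$ is the mean $\bar u$ over
$$B_x=B\big(x+h(x)\xi(x),\,h(x)\big).$$
There the chain rule gives
$$|\phi_r-\phi|\le Cr,\qquad |\nabla\phi_r-\bar F|\le C\omega . \tag{11}$$
By Lebesgue's differentiation theorem, $\nabla\phi_r\to\nabla\phi$ a.e. and boundedly as $r\to0$. Hence $\phi_r\to\phi$ in $W^{1,2}$.

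Lemma 3(c) shows that $\det\nabla\phi_r>0$. Let $q$ be given by Lemma 3(b) for the ball $B_x$. Since $|\bar\mu-\mu(x)|\le Ch\le C\omega$, Lemma 2 and (11) give
$$|\Lambda\phi_r(x)-\mu(x)-q|\le C\omega,\qquad V(q)\le\operatorname{avg}_{B_x}\min\{e,M_1\bar e^{\,1+\theta}\}\le\bar e . \tag{12}$$

**Proposition 1.** *Suppose that $e\in L^s_{\rm loc}(\Omega\cup\Gamma_t)$, where $1\le s\le1+\theta$. Then there is $C_1>0$ such that, for small $r$, we have $\phi_r\in\mathcal U_a$ and*
$$P(\phi_r)+\int_{Z\cap\Omega}(e-\lambda_r)_+\,dx\le P(\phi)+Cr^\gamma, \tag{13}$$
*where*
$$\lambda_r=C_1r^{-n(1+\theta)/s},\qquad \gamma=n+1-\frac{n(1+\theta)}s\in[1-n\theta,\,1].$$

*Proof.* For small $r$, all the balls $B_x$ lie in a fixed compact subset of $\Omega\cup\Gamma_t$. Hölder's inequality and (10) give
$$\bar e\le Ch^{-n/s},\qquad \int_{\Omega\cap\{\eta>0\}}\bar e^{\,s}dx\le C. \tag{14}$$
By the choice of $N$,
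$$\omega h^{-\alpha}\le r^{1-\alpha}\qquad\text{for }0\le\alpha\le n\theta. \tag{15}$$
In particular $\omega\bar e^{\,\theta}\le Cr^{1-n\theta}\to0$ uniformly. Lemma 1, with $m=\bar e$, therefore applies to (12) and gives
$$V(\Lambda\phi_r-\mu)\le V(q)+C\omega\bar e^{\,1+\theta}\quad\text{on }\{\eta>0\}. \tag{16}$$
Since $n(1+\theta-s)/s=1-\gamma$, we obtain from (14) and (15)
$$\int_{\Omega\cap\{\eta>0\}}\omega\bar e^{\,1+\theta}dx\le C\int_{\Omega\cap\{\eta>0\}}\omega h^{-(1-\gamma)}\bar e^{\,s}dx\le Cr^\gamma . \tag{17}$$

If $B_x$ meets $Z$, then $\eta(x)=1$ for small $r$. By (14), we can choose $C_1$ so that $M_1\bar e^{\,1+\theta}\le\lambda_r$ for all these balls. Put
$$u=e-\mathbf 1_Z\,(e-\lambda_r)_+ .$$
Then $u\ge\min\{e,\lambda_r\}$ everywhere, and $u=e$ on balls that miss $Z$. In both cases (12) gives $V(q)\le\mathcal Au(x)$. On $\{\eta=0\}$ we have $V(\Lambda\phi_r-\mu)=e=\mathcal Au$ a.e.

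Integrating, and using (10), (16) and (17), we find
$$\int_\Omega V(\Lambda\phi_r-\mu)\,dx\le\int_\Omega e\,dx-\int_{Z\cap\Omega}(e-\lambda_r)_+dx+Cr^\gamma .$$
Finally, $|\langle f,\phi_r-\phi\rangle|\le Cr$ by (11). $\square$

**Theorem 2 (Stress integrability theorem).** *Under (A1)–(A3), every local minimizer satisfies*
$$e\in L^s_{\rm loc}(\Omega\cup\Gamma_t)\quad\text{for }1\le s<1+\tfrac1n,\qquad T\in L^s_{\rm loc}(\Omega\cup\Gamma_t)\quad\text{for }1\le s<\rho,$$
*where $\rho=\dfrac{n+1}{n(1+\theta)}>1$.*

*Proof.* Suppose that $e\in L^s_{\rm loc}(\Omega\cup\Gamma_t)$ with $1\le s\le1+\theta$. For small $r$ we have $P(\phi_r)\ge P(\phi)$. Eliminating $r$ from (13) gives
$$\int_{Z\cap\Omega}(e-\lambda)_+dx\le C\lambda^{1-\rho s}$$
for all large $\lambda$. For $s'>1$,
$$\int_{Z\cap\Omega} e^{s'}dx=s'(s'-1)\int_0^\infty\lambda^{s'-2}\int_{Z\cap\Omega}(e-\lambda)_+\,dx\,d\lambda .$$
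This is finite if $s'<\rho s$. Since $Z$ is arbitrary, $e\in L^{s'}_{\rm loc}(\Omega\cup\Gamma_t)$ for all such $s'$.

Starting from $s=1$, finitely many steps reach $s=1+\theta$. One more step gives every exponent below $\rho(1+\theta)=1+1/n$. The statement for $T$ follows from (A3). $\square$

We can now prove the main result.

**Theorem 3 (Equilibrium theorem).** *Under (A1)–(A3), every local minimizer solves Problem 2. Hence, if $\mathcal U_a\ne\emptyset$, Problem 2 has a locally bi-Lipschitz, orientation-preserving solution for every finite measure $f$, with zero resultant when $\Gamma_u=\emptyset$.*

*Proof.* Let $v$ be Lipschitz and vanish near $\Gamma_u$, and take $Z=\operatorname{supp}v$. By Theorem 2, Proposition 1 applies with $s=1+\theta$ and $\gamma=1$. Thus
$$P(\phi_r)\le P(\phi)+Cr. \tag{18}$$

Choose $\beta\in(n\theta,1)$ and put $\varepsilon=r^\beta$. On $Z\cap\Omega$ we have $\bar e\le Cr^{-n}$, so
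$$\varepsilon\,\bar e^{\,\theta}\to0\ \text{ uniformly},\qquad r/\varepsilon\to0 .$$
For $0\le t\le\varepsilon$, the strain $\Lambda(\phi_r+tv)-\mu$ lies within $C\varepsilon$ of the point $q$ in (12). By Lemma 1, its energy density on $Z\cap\Omega$ is at most $2\bar e$. By Lemma 3(c), the determinant is positive. Outside $Z$ the map equals $\phi_r$. Hence $\phi_r+tv\in\mathcal U_a$, and its stress $T_{r,t}$ satisfies
$$|T_{r,t}|\le4M\bar e^{\,1+\theta}\quad\text{on }Z\cap\Omega. \tag{19}$$

For fixed $r$ the right side is bounded, so $t\mapsto P(\phi_r+tv)$ is differentiable. Local minimality, (18) and the mean value theorem give $t=t(r)\in(0,\varepsilon)$ with
$$-\frac{Cr}\varepsilon\le\frac{P(\phi_r+\varepsilon v)-P(\phi_r)}\varepsilon=\int_{Z\cap\Omega}(\nabla\phi_r+t\nabla v)\,T_{r,t}:\nabla v\,dx-\langle f,v\rangle .$$

As $r\to0$, the integrand converges a.e. to $\nabla\phi\,T:\nabla v$. By Theorem 2 and (10), the right side of (19) is bounded in $L^s(Z\cap\Omega)$ for some $s>1$. Vitali's theorem gives
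$$\int_\Omega\nabla\phi\,T:\nabla v\,dx\ge\langle f,v\rangle .$$
Replacing $v$ by $-v$ proves (4). Existence follows from Theorem 1. $\square$

So far nothing has been asked of $g$ beyond $\mathcal U_a\ne\emptyset$. To reach the clamped boundary we need an additional condition.

**Definition 2.** The clamping is *transversal with smooth unlocked data* if there are a bounded open set $\tilde\Omega\supset\Omega$, with $\tilde\Omega\cap\partial\Omega\subset\Gamma_u$, and a smooth compactly supported field $\xi$ such that:

(i) for all small $r>0$, the ball $B(x+r\xi(x),r)$ lies in $\tilde\Omega$ for every $x\in\overline\Omega$, and in $\tilde\Omega\setminus\overline\Omega$ for every $x\in\Gamma_u$;

(ii) $g$ extends to a $C^2$ map on $\mathbb R^n$ such that, on $\tilde\Omega\setminus\overline\Omega$, $\det\nabla g>0$ and $V(\Lambda g-\mu)$ is bounded.

For $\Gamma_u=\emptyset$ both conditions hold, with $\tilde\Omega=\Omega$ and $g=0$. Condition (i) holds for $\Gamma_u=\partial\Omega$, with an outward field. It also holds for a bar $(0,L)\times\Omega'$ with Lipschitz cross-section, clamped at its ends. There one prolongs the bar and takes $\xi$ outward in the axial direction and inward in the cross-section.

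**Theorem 4 (Clamped boundary theorem).** *Assume (A1)–(A3), and let the clamping be transversal with smooth unlocked data. Then every local minimizer has $T\in L^s(\Omega)$ for $1\le s<\rho$, and (4) holds for every Lipschitz $v$ that vanishes on $\Gamma_u$.*

*Proof.* Extend $\phi$ by $g$ to $\tilde\Omega$. The extension is locally Lipschitz with bounded gradient. Repeat the construction with $Z=\overline\Omega$, $\eta\equiv1$, the field $\xi$ of Definition 2, and
$$\phi_r=\mathcal A\phi+(g-\mathcal Ag).$$
By (i), $\phi_r=g$ on $\Gamma_u$. By (ii), the added term is $O(r)$ in $C^1(\overline\Omega)$. For $x\in\Omega$, the segment from $x$ to $X_z(x)$ stays in $\tilde\Omega$. Hence (11) and (12) remain valid.

The set $X_z(\Omega)\setminus\Omega$ has measure at most $Cr$. So (10) holds with the additional term $Cr\sup_{\tilde\Omega\setminus\overline\Omega}u$. For the functions $u$ used above this term is $O(r)$, because $e$ is bounded outside $\overline\Omega$. The proofs of Proposition 1 and Theorems 2 and 3 now apply, with $L^s(\Omega)$ in place of $L^s_{\rm loc}(\Omega\cup\Gamma_t)$. $\square$

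In the interior the balls can be centred, and the error becomes quadratic in $r$.

**Theorem 5 (Second derivative theorem).** *In addition to (A1)–(A3), suppose that $V(p)-c|p|^2$ is convex for some $c>0$, that $\mu\in C^2$, and that in $\Omega$ the load has a density $b\in W^{1,1}_{\rm loc}(\Omega)$. Then every local minimizer belongs to $W^{2,2}_{\rm loc}(\Omega)$.*

*Proof.* Take $Z\subset\Omega$ compact, $\eta\in C_c^\infty(\Omega)$ and $\xi=0$. For small $r$ the balls $B_x$ lie in $\Omega$. Since $z$ has mean zero,
$$\nabla\phi_r-\bar F=\operatorname{avg}_{|z|<1}\big[(F\circ X_z-\bar F)z\big]\otimes\nabla h .$$
By Lemma 3(a), this has norm at most $C\omega(\sigma+h)$. Also $|\bar\mu-\mu(x)|\le Ch^2$. Lemma 3(b) and Young's inequality give
$$|\Lambda\phi_r-\mu-\bar p|\le2K\sigma^2+C\omega^2 .$$
So $\Lambda\phi_r-\mu$ lies within $C\omega^2$ of a point $q$ with $|q-\bar p|\le2K\sigma^2\le\frac\kappa2\sigma^2$. By Lemma 2, $q\in\mathcal D$.

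Taking the mean of (A2) and the strong convexity inequality replaces the coefficient $\kappa|DV(q)|$ in (A2) by $\frac12(\kappa|DV(q)|+c)$. Averaging over $B_x$ gives $V(q)\le\bar e-\frac c2\sigma^2$. By Lemma 1,
$$V(\Lambda\phi_r-\mu)\le\bar e-\tfrac c2\sigma^2+Cr^2\bar e^{\,1+\theta}\quad\text{on }\{\eta>0\}. \tag{20}$$
The integral of the last term is $O(r^2)$, by Theorem 2 and (10).

Now $X_z$ is a diffeomorphism of $\Omega$ with Jacobian $1+z\cdot\nabla h$, and $\|h\|_{C^2}\le Cr$. Changes of variables give
$$\int_\Omega e\circ X_z\,dx=\int_\Omega e\,(1-z\cdot\nabla h)\,dx+O(r^2),$$
$$\int_\Omega b\cdot(\phi\circ X_z-\phi)\,dx=\int_0^1\!\!\int_\Omega hb\cdot(F\circ X_{tz})z\,dx\,dt=\int_\Omega hb\cdot Fz\,dx+O(r^2).$$
The second estimate uses $\|hb\|_{W^{1,1}}\le Cr$. The terms linear in $z$ vanish on averaging.

Integrating (20) and using $P(\phi_r)\ge P(\phi)$, we obtain $\int_Z\sigma^2dx\le Cr^2$. By Lemma 3(a),
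$$\int_Z\operatorname{avg}_{B(x,r)}|F-\bar F|^2\,dx\le Cr^2 .$$
For a smooth mollifier $j_r$ supported in $B(0,r)$,
$$|\nabla(j_r*F)(x)|\le Cr^{-1}\operatorname{avg}_{B(x,r)}|F-\bar F|.$$
Thus $\nabla(j_r*F)$ is bounded in $L^2(Z)$ for every compact $Z\subset\Omega$, and $F\in W^{1,2}_{\rm loc}(\Omega)$. $\square$

## 5. Complementary energy

Let $V^*(S)=\sup_p\{S:p-V(p)\}$. By (A1) and (A2), $V$ is strictly convex with bounded domain. Hence $V^*$ is Lipschitz and of class $C^1$.

Assume that Definition 2 holds. For $\phi\in\mathcal U_a$, let $\Sigma(\phi)$ be the set of $S\in L^1(\Omega;\mathbb S)$ such that
$$\int_\Omega\nabla\phi\,S:\nabla v\,dx=\langle f,v\rangle$$
for all Lipschitz $v$ vanishing on $\Gamma_u$. These are the stresses in equilibrium in the configuration $\phi$.

The work of the reactions of a Piola stress $\tau$ is
$$R(\tau)=\int_\Omega\tau:\nabla g\,dx-\langle f,g\rangle.$$
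Put $C_0=\mu+\frac12I$. The Hellinger–Reissner complementary energy is
$$P^c(\phi,S)=R(\nabla\phi\,S)-\int_\Omega[V^*(S)+S:C_0]\,dx-G(\phi,S).$$

The identities in the next theorem are those of Gao & Strang (1989) and Gao (1998). The new point is that an integrable stress satisfying them exists.

**Theorem 6 (Complementary energy theorem).** *Under the hypotheses of Theorem 4, let $\phi$ be a local minimizer and put $\tau=\nabla\phi\,T$. Then $T\in\Sigma(\phi)$, and $T$ is the unique maximizer of $P^c(\phi,\cdot)$ on $\Sigma(\phi)$. With $T^\dagger$ denoting the Moore–Penrose inverse,*
$$P(\phi)=P^c(\phi,T)=R(\tau)-\int_\Omega\Big[V^*(T)+T:C_0+\tfrac12\operatorname{tr}(\tau T^\dagger\tau^T)\Big]dx. \tag{21}$$
*Moreover,*
$$T\,[DV^*(T)+C_0]\,T=\tfrac12\tau^T\tau\quad\text{a.e. in }\Omega, \tag{22}$$
*and $\nabla\phi=\tau T^{-1}$ wherever $T$ is invertible.*

*Proof.* Theorem 4 gives $T\in\Sigma(\phi)$. For $S\in\Sigma(\phi)$, testing with $v=\phi-g$ gives $\langle f,\phi\rangle=2G(\phi,S)-R(\nabla\phi\,S)$. Hence
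$$P^c(\phi,S)=\int_\Omega[S:p-V^*(S)]\,dx-\langle f,\phi\rangle .$$
By the Fenchel–Young inequality this is at most $P(\phi)$, with equality exactly when $S=DV(p)$ a.e.

Since $TT^\dagger T=T$, we have $\operatorname{tr}(\tau T^\dagger\tau^T)=FT:F$, which gives (21). Finally, $DV^*(T)+C_0=p+C_0=\frac12F^TF$, which gives (22). $\square$

## 6. Examples

### 6.1 Admissible materials

Let $\mathbf C$ be a symmetric elasticity tensor with eigenvalues in $[c_1,c_2]$, where $c_1>0$. Let
$$V(p)=\Phi(p:\mathbf Cp)\quad\text{on}\quad\mathcal D=\{p:\mathbf Cp<\delta^2\},$$
where $\Phi\in C^1[0,\delta^2)$ is convex, $\Phi(0)=1$, $\Phi'(0)>0$ and $\Phi\to\infty$ at $\delta^2$. With $\Phi'$ evaluated at $q:\mathbf Cq$,
$$V(p)-V(q)-DV(q):(p-q)\ge c_1\Phi'\,|p-q|^2,\qquad |DV(q)|\le2\delta\sqrt{c_2}\,\Phi' .$$
Thus $V$ is strongly convex, and (A2) holds if $\delta\le c_1/(2\kappa_n\sqrt{c_2})$.

For instance,
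$$V(p)=1+\frac{\delta^2}{2a}\Big[\Big(1-\frac{p:\mathbf Cp}{\delta^2}\Big)^{-a}-1\Big] \tag{23}$$
satisfies (A3), with $\theta=1/a$, whenever $a>n$. Up to a constant and terms of order $|p|^4$, it is the anisotropic St Venant–Kirchhoff energy $\frac12p:\mathbf Cp$.

The prototype law of strain-limiting elasticity (Bulíček *et al.* 2014),
$$p=\frac{\delta\,T}{(1+|T|^\alpha)^{1/\alpha}},$$
is also of this form for $0<\alpha<1$, with $\mathbf C$ the identity. It has $\theta=\alpha/(1-\alpha)$. The assumptions hold when $\delta\le1/(2\kappa_n)$ and $\alpha<1/(n+1)$.

### 6.2 Buckling with a negative gap function

Take (23) with $\mathbf C$ the identity, $\delta\le1/(2\kappa_n)$ and $a>n$. Let $\mu=0$, $f=0$ and $\Omega=(0,L)\times B'$, where $B'$ is the unit ball of $\mathbb R^{n-1}$. Clamp the ends at a distance $L/5$:
$$\phi=x\ \text{ at }x_1=0,\qquad \phi=x-\tfrac45Le_1\ \text{ at }x_1=L .$$
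Definition 2 holds.

Choose a smooth unit-speed plane curve $\zeta$ on $[0,1]$, equal to $(t,0)$ near $t=0$ and to $(t-\frac45,0)$ near $t=1$. Let $\zeta^\perp$ be its positively oriented unit normal. The map
$$x\mapsto\big(L\zeta(x_1/L)+x_2\zeta^\perp(x_1/L),\,x_3,\dots,x_n\big)$$
has strain $O(1/L)$. So $\mathcal U_a\ne\emptyset$ for large $L$.

Let $\phi$ be a minimizer and put $Q=\operatorname{diag}(1,-1,\dots,-1)$. Then $Q\phi(Qx)$ is also a minimizer. If the two coincided, $\phi$ would map the axis of the bar into the $x_1$-axis. By Lemma 3(d), this map would be monotone, and the ends would be at least $L/4$ apart. This is false, so there are at least two distinct equilibria.

Next let $\psi=(k(x_1),x_2,\dots,x_n)$, with $k'=\pm1$, $k(0)=0$ and $k(L)=L/5$. This folded map is not admissible, but it satisfies the boundary condition and $\Lambda\psi=0$. Convexity of $V$, (5) and Theorem 4 give
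$$|\Omega|\ge P(\phi)+G(\psi-\phi,T).$$
On the other hand $P(\phi)>|\Omega|$, since otherwise $\Lambda\phi=0$ and (8) would make $\phi$ a rigid motion. Therefore $G(\psi-\phi,T)<0$. These equilibria lie outside the range of the Gao–Strang positivity condition.

### 6.3 Slow blow-up

Some restriction on $\theta$ is needed in Theorem 3. Take (23) with $\mathbf C$ the identity and $\delta\le1/(2\kappa_n)$, but with $0<a<(n-1)/2$. All the assumptions hold except $\theta<1/n$, which was not used in the proof of Theorem 1.

Let $\mu=0$, $\Omega=(-1,1)\times B'$ and $\Gamma_u=\{\pm e_1\}$. Put $\lambda=\sqrt{1+2\delta}$ and $g(\pm e_1)=\pm\lambda e_1$. Write $x=(x_1,x')$. The map
$$\phi_0=\big(\lambda x_1(1-\varepsilon|x'|^2),\,x'\big)$$
has
$$|\Lambda\phi_0|^2=\delta^2-2\delta\lambda^2\varepsilon|x'|^2+O(\varepsilon^2|x'|^2).$$
For small $\varepsilon>0$, its energy density is at most $C|x'|^{-2a}$, which is integrable. Hence a minimizer exists.

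Every admissible map is $\lambda$-Lipschitz on the convex set $\overline\Omega$, so the boundary condition forces $\phi(0)=0$. A concentrated force at the origin therefore does no work, and the minimizers do not depend on it. A given minimizer can satisfy (4) for at most one value of that force.

## 7. Concluding remarks

For materials satisfying (A1)–(A3), the critical pair on which the complementary energy theory is built exists under every dead load, in the sense of Problem 2. In the proof, the rigidity estimate (8) takes the place of positivity of the gap function.

The limiting strain must be small, and $\kappa_n$ is not explicit. The results say nothing about neo-Hookean or other materials with unlimited strain. Injectivity is local, and self-contact is not modelled. The optimal range of $\theta$ remains open, as does the integrability of the stress at a junction of clamped and free boundary that is not transversal. The equilibria found here are minimizers; we have not proved the existence of an unstable state between two buckled ones.
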